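# Alternating SDP Beats Every Small Single SDP Relaxation of Least-Squares Bi-clustering on Wide Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Block bi-clustering can be attacked by one convex relaxation of the joint problem, or by alternating between relaxations for the rows and for the columns. We prove that alternation can be strictly more powerful. Consider an $n\times m$ checkerboard matrix with $K$ equal clusters on each side, raised diagonal blocks and standard Gaussian noise. Let $m\approx n^\alpha$ with $\alpha>1$, let $K$ be a sufficiently small power of $n$, and put $t=\lfloor\alpha\rfloor$. Up to logarithms, the squared column separation needed for a single semidefinite programming (SDP) relaxation of the least-squares objective to be tight is $K^{1/t}$. Below this level, every relaxation with a data-independent feasible set of size at most $\exp(n^b)$ fails with high probability, for an explicit $b>0$. Above it, a relaxation of polynomial size succeeds. Two polynomial-size SDPs solved in turn recover both partitions polynomially below this level. An SDP followed by a linear program reaches the optimal order $\log m$. No complexity conjecture is used.

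## 1 Introduction

Bi-clustering groups the rows and the columns of a data matrix at the same time. In the block model, the mean of the matrix is constant on each product of a row cluster and a column cluster. The matrices met in practice are often wide. A gene expression study, for example, may have dozens of samples and thousands of genes.

Fitting the block model is a combinatorial problem, and SDP relaxation is a standard route to guarantees. For one-sided clustering, the relaxation of Peng & Wei (2007) has been analyzed in detail (Giraud & Verzelen, 2019; Chen & Yang, 2021). For bi-clustering there are two designs. Ames (2014), Chen & Xu (2016) and Sudoso (2024) relax both partitions in one convex program. Anonymous (n.d.) keeps a non-convex bilinear objective and alternates between two Peng–Wei programs. That paper observes numerically that alternation helps, although its error bound has the same order after one step as after many.

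This leaves a basic question. Is alternation only a cheap substitute for a good joint relaxation, or does it achieve something that no joint relaxation of reasonable size can?

Existing lower bounds do not decide this. Chen & Xu (2016) prove a converse for one particular relaxation. Even et al. (2025) give low-degree evidence on when bi-clustering is hard for all efficient algorithms, and show that clustering one side can make the other side easier. Our question concerns instances that are easy. Lower bounds on the size of arbitrary SDP relaxations begin with Lee et al. (2015). They have recently been made exponential for matchings and constraint satisfaction (OpenAI, 2026; Kothari & Lin, 2026; see also arXiv:2612.35578). Brown-Cohen & Raghavendra (2020) derive size bounds for linear programs on random instances from planted distributions. We use methods of this kind to locate a recovery threshold.

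Our contributions, for balanced clusters and Gaussian noise, are as follows.

- For an integer $t\ge1$ and $m$ polynomially smaller than $n^{t+1}/K^{t+4}$, we prove that no small single relaxation is tight when the signal energy per column is below $K^{1/t}$, up to logarithms. This covers the least-squares objective and the biclique objective of Ames (2014).
- For $m\ge n^t$, we show that a polynomial-size relaxation is tight at squared column separation $K^{1/t}$ and squared row separation $K$, up to logarithms.
- When the rows are sufficiently separated, we show that the alternating SDP of Anonymous (n.d.) is exact at squared column separation about $\sqrt K$. For $t=1$ this beats every small single relaxation. A stronger column step gives a polynomial advantage for every $t$.

Section 2 defines the model and the relaxations, and Section 3 gives the algorithm. The theorems are stated in Section 4 and compared in Section 5. Proofs are in the appendices.

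## 2 SDP relaxations for bi-clustering problem

### 2.1 Model for bi-clustering problem

Throughout, $K$ is even, $K$ divides $n$ and $m$, and $32K^2\le n\le m$. Put $k=n/K$ and $\ell=m/K$. A *bi-clustering* consists of the indicator vectors $u_1,\dots,u_K$ of a partition of the rows into sets of size $k$, and the indicator vectors $v_1,\dots,v_K$ of a partition of the columns into sets of size $\ell$. Its membership matrices and its biclique matrix are
$$U=\frac1k\sum_a u_au_a^\top,\qquad V=\frac1\ell\sum_a v_av_a^\top,\qquad Z=\sum_a u_av_a^\top .$$

A star marks the true bi-clustering. We observe
$$X=M+N,\qquad M=U^\star MV^\star,\qquad N_{ij}\sim\mathcal N(0,\sigma^2)\ \text{i.i.d.}$$
Let $\Delta_r$ be the smallest Euclidean distance between rows of $M$ in different clusters, and define $\Delta_c$ likewise for columns.

The *diagonal model* is the case $M=\mu\mathbf 1\mathbf 1^\top+\lambda Z^\star$ with $\lambda>0$. There
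$$\Delta_c^2=2\lambda^2k,\qquad \Delta_r^2=\frac mn\Delta_c^2,\qquad \|M-\mu\mathbf 1\mathbf 1^\top\|_{\mathsf F}^2=\frac m2\Delta_c^2. \tag{1}$$

### 2.2 Single SDP relaxations

We consider two objectives to be maximized over bi-clusterings:
$$F=\operatorname{Tr}(X^\top UXV)=\|UXV\|_{\mathsf F}^2,\qquad G=\langle X,Z\rangle .$$
Maximizing $F$ is least squares. Maximizing $G$ is the densest disjoint biclique problem, and is maximum likelihood in the diagonal model.

A set has *SDP size* at most $R$ if it is an affine image of an affine section of the cone of $R\times R$ positive semidefinite matrices.

**Definition 1.** A *single relaxation of $F$* of size $R$ is a set $\mathbb W$ of symmetric operators on $\mathbb R^{n\times m}$, of SDP size at most $R$, that contains the projection $Y\mapsto UYV$ of every bi-clustering. A *single relaxation of $G$* of size $R$ is a set $\mathbb B\subset\mathbb R^{n\times m}$, of SDP size at most $R$, that contains every $Z$. These sets may not depend on $N$. Their values are
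$$\operatorname{val}_F=\sup_{W\in\mathbb W}\langle X,W(X)\rangle,\qquad \operatorname{val}_G=\sup_{Y\in\mathbb B}\langle X,Y\rangle .$$
A relaxation is *tight* if its value equals the maximum of the objective over bi-clusterings.

Up to scaling, this includes the relaxation of Ames (2014), strengthened by any fixed family of valid cuts. Auxiliary variables are unrestricted.

### 2.3 Sum-of-squares relaxation

Regard the entries of $u_a,v_a$ as variables subject to
$$u_{ia}^2=u_{ia},\qquad u_{ia}u_{ia'}=0\ \ (a\ne a'),\qquad \sum_au_{ia}=1,\qquad\sum_iu_{ia}=k, \tag{2}$$
and to the same equations for $v$, with $\ell$ in place of $k$.

A *pseudo-expectation* of even degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and respects all multiples of these equations. Applying all such functionals to the operator $Y\mapsto UYV$, to $Z$, or to $V$ gives the *degree-$D$ relaxations*. Their SDP size is $m^{O(D)}$.

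## 3 Algorithm: alternating convex programs

The Peng–Wei set for the rows is
$$\mathbb S_U=\{U\succeq0:\ U\ge0,\ U\mathbf 1=\mathbf 1,\ \operatorname{Tr}U=K\},$$
and $\mathbb S_V$ is defined in the same way.

**Algorithm 1.** Set $V_0=I_m$. For $p=1,2,\dots$:

1. Let $U_p$ maximize $\operatorname{Tr}(X^\top UXV_{p-1})$ over $U\in\mathbb S_U$.
2. Obtain $V_p$ by one of the following column steps.
   - (a) Maximize $\operatorname{Tr}(X^\top U_pXV)$ over $V\in\mathbb S_V$.
   - (b) Maximize the same function over the degree-$D$ relaxation for $V$.
   - (c) Read $u_1,\dots,u_K$ from $U_p$, stopping if it is not a membership matrix. Maximize $\sum_au_a^\top Xv_a$ subject to $v_a\ge0$, $\sum_av_a=\mathbf 1$ and $\mathbf 1^\top v_a=\ell$. Set $V_p=\sum_av_av_a^\top/\ell$.

Version (a) is the algorithm of Anonymous (n.d.). Step (c) is a linear program for $G$.

## 4 Theoretical properties

The letters $c,C$ denote positive constants that depend only on the integer $t$ or $s$ in the statement. Logarithms are natural.

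### 4.1 Every small single relaxation

**Theorem 1.** *Fix an integer $t\ge1$ and put $\Theta=mK^{1/t}/\log m$. Suppose that $K^{1/t}\ge C\log^2m$, that $\|M-\mu\mathbf 1\mathbf 1^\top\|_{\mathsf F}^2\le c\sigma^2\Theta$ for some $\mu$, and that*
$$\log(Rm)\le c\left(\frac{n^{t+1}}{mK^{t+4}}\right)^{1/t}. \tag{3}$$
*Then each single relaxation of size $R$ satisfies, with probability at least $1-2e^{-m/2}$,*
$$\operatorname{val}_F-\max F\ge c\sigma^2\Theta,\qquad\text{respectively}\qquad \operatorname{val}_G-\max G\ge c\sigma\sqrt{km\Theta}.$$
*In particular, no bi-clustering is an optimal solution.*

*Proof.* See Appendix A. □

**Remark 1.** The proof constructs random sign matrices that contain a strong bi-clustering, although each column agrees with pure noise in its moments up to order $2t+1$. A small relaxation must then have a large value on pure noise as well. Matching moments along a hidden direction follows Diakonikolas et al. (2017). Using such a quiet planted distribution against certification follows Bandeira et al. (2020).

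### 4.2 A matching single relaxation

**Theorem 2.** *For each integer $t\ge1$ there is a degree $D(t)$ with the following property. Suppose that $m\ge n^t$ and*
$$\Delta_r^2\ge C\sigma^2(K+\log m),\qquad \Delta_c^2\ge C\sigma^2K^{1/t}\log^2m .$$
*With probability at least $1-C/m$, the degree-$D(t)$ relaxation of $F$ is tight, and every optimal pseudo-expectation has $\tilde{\mathbb E}U=U^\star$ and $\tilde{\mathbb E}V=V^\star$. In the diagonal model the same holds for $G$.*

*Proof.* See Appendix B. □

**Remark 2.** Hopkins & Li (2018) and Kothari et al. (2018) showed that certified bounds on moments of order $2t$ allow one-sided clustering at separation $K^{O(1/t)}$. We use their idea to prove exact tightness for the joint objectives.

### 4.3 Analysis of alternation

**Theorem 3.** *Suppose that $\Delta_r^2\ge C\sigma^2(K+\log m)\sqrt{m/n}$. With probability at least $1-C/m$, Algorithm 1 gives $(U_p,V_p)=(U^\star,V^\star)$ for all $p\ge1$ in each of the following cases.*

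1. *Step (a) is used and $\Delta_c^2\ge C\sigma^2(\sqrt{K\log m}+\log m)$.*
2. *Step (b) is used with degree $D(s)$, where $s\ge1$ is a fixed integer with $K^s\le m$, and $\Delta_c^2\ge C\sigma^2K^{1/s}\log^2m$.*
3. *Step (c) is used, the model is diagonal, and $\Delta_c^2\ge C\sigma^2\log m$.*

*Proof.* See Appendix C. □

**Remark 3.** The row condition is of the type known from Giraud & Verzelen (2019). Once the rows are found, the columns lie in dimension $K$ instead of $n$, as in Even et al. (2025). Theorem 1 shows that a small single relaxation cannot obtain the benefit of this reduction.

## 5 Comparison in the diagonal model

**Corollary 1.** *Fix $\alpha>1$, $t=\lfloor\alpha\rfloor$, $\gamma>0$ and*
$$0<\kappa<\min\Big\{\frac{\alpha-1}2,\frac{t+1-\alpha}{t+4}\Big\},\qquad 0<b<\frac{t+1-\alpha-(t+4)\kappa}{t}.$$
*Consider the diagonal model with $m=n^{\alpha+o(1)}\ge n^t$, $K=n^{\kappa+o(1)}$ and $\Delta_c^2=\sigma^2K^\gamma$. Each statement below holds with probability tending to one.*

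1. *If $\gamma<1/t$, any given single relaxation of $F$ or $G$ of size at most $\exp(n^b)$ is not tight.*
2. *If $\gamma>1/t$, single relaxations of polynomial size are tight for both objectives.*
3. *Algorithm 1 is exact with step (a) if $\gamma>1/2$, with step (b) of constant degree if $\gamma>1/(5t)$, and with step (c) for every $\gamma>0$.*

*Proof.* Substitute (1) into Theorems 1–3. The row conditions hold because $m/n\ge K^2$ for large $n$. For step (b) take $s=5t$, which is allowed because $\kappa<1/5$. □

For example, let $m\approx n^{3/2}$ and $K\approx n^{1/20}$. Ignoring logarithms, we obtain the following comparison.

| Method | $\Delta_c^2/\sigma^2$ |
|---|---|
| Best single relaxation of size at most $\exp(n^{0.24})$ | $K$ is necessary and sufficient |
| Two Peng–Wei programs in turn | $\sqrt K$ is sufficient |
| One Peng–Wei program, then a linear program | $1$ is sufficient |

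**Remark 4.** The order $\log m$ for step (c) cannot be improved by any method. Pair the columns of two clusters, and swap the labels in each pair independently with probability $1/2$. Even with all other labels known, each of the $\ell\ge\sqrt m$ swaps is a test between Gaussians whose means are at distance $\sqrt2\Delta_c$. If $\Delta_c^2\le\sigma^2\log m$, these independent tests each err with probability at least $m^{-1/4-o(1)}$, so exact recovery fails.

## 6 Conclusion

For wide Gaussian matrices in the range of Corollary 1, the best single SDP relaxation of moderate size becomes tight at squared column separation $K^{1/\lfloor\alpha\rfloor}$, up to logarithms. Alternation succeeds polynomially earlier.

The lower bound concerns tightness for the two standard objectives. It does not exclude rounding a fractional solution, changing the objective, or building the feasible set from the data. The exact threshold when $m$ is just below an integer power of $n$, within a factor $K^{t+4}$, remains open.

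## References

B. P. W. Ames. Guaranteed clustering and biclustering via semidefinite programming. *Math. Program.*, 147:429–465, 2014.

Anonymous. Efficient block bi-clustering by alternating semidefinite programming relaxation. Manuscript under review, n.d.

arXiv:2612.35578. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, 2026.

A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In *ITCS*, 2020.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 153, 2015.

J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. In *SODA*, 2020.

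X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inf. Theory*, 67, 2021.

Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *J. Mach. Learn. Res.*, 17, 2016.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

B. Even, C. Giraud, and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.

C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.*, 1, 2019.

J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. In *STOC*, 2018.

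P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. In *STOC*, 2018.

J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18:186–205, 2007.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

## A Proof of Theorem 1

In all appendices we rescale so that $\sigma=1$.

For a scalar or matrix function $f=\sum_S\hat f(S)x^S$ on $\{\pm1\}^J$, write $T_\eta f=\sum_S\eta^{|S|}\hat f(S)x^S$, and let $f^{\le d}$ be its part of degree at most $d$. Put $\|f\|_{L^r}=(\mathbb E\|f(x)\|_{\mathsf F}^r)^{1/r}$, with $x$ uniform. Bonami's inequality (O'Donnell, 2014, Chapter 9), applied entrywise and combined with the triangle inequality, gives
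$$\|f\|_{L^4}\le3^{\deg(f)/2}\|f\|_{L^2}. \tag{4}$$

### A.1 Smoothing positive semidefinite functions

The principle that a positive semidefinite function becomes close to a low-degree square after noise appears in arXiv:2612.35578, Theorem 3.4; see also Kothari & Lin (2026). We give a self-contained proof of the quantitative form that we need.

**Lemma 1.** *Let $p\ge2$, $q=p/(p-1)$, $0<\rho\le1$ and $\eta=\rho/\sqrt p$. Let $A_\pm=A_0\pm A_1\succeq0$. There is a $2\times2$ block matrix $\Omega\succeq0$ such that*
$$\begin{bmatrix}I&\rho yI\end{bmatrix}\Omega\begin{bmatrix}I\\ \rho yI\end{bmatrix}=A_0+\eta yA_1\quad(y=\pm1),\qquad \operatorname{Tr}\Omega^q\le\frac{\operatorname{Tr}A_+^q+\operatorname{Tr}A_-^q}2 .$$

*Proof.* Write $A_\pm^{1/2}=E\pm H$, so that $A_0=E^2+H^2$ and $A_1=EH+HE$. With $\tau=p^{-1/2}$, set
$$\Omega=\begin{bmatrix}E^2+(1-\eta^2)H^2&\tau EH\\ \tau HE&\tau^2H^2\end{bmatrix},\qquad W=\begin{bmatrix}E&H\\ \tau H&0\end{bmatrix}.$$
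The stated identity holds by expansion, and $0\preceq\Omega\preceq WW^\top$.

The matrix $B=W^\top W$ equals $[E\ H]^\top[E\ H]+\operatorname{diag}(\tau^2H^2,0)$. The first summand has the same nonzero eigenvalues as $A_0$. The upper left block of $B$ is $E^2+\tau^2H^2\preceq A_0$. Since $z^{q-1}$ is operator concave and operator monotone (Bhatia, 1997, Chapter V), the upper left block of $B^{q-1}$ is at most $A_0^{q-1}$. Convexity of $B\mapsto\operatorname{Tr}B^q$ and the equality $q\tau^2=q-1$ now give
$$\operatorname{Tr}\Omega^q\le\operatorname{Tr}B^q\le\operatorname{Tr}A_0^q+(q-1)\operatorname{Tr}(A_0^{q-1}H^2). \tag{5}$$

For $a,a_0\ge0$ we have
$$a^q-a_0^q-qa_0^{q-1}(a-a_0)\ge(q-1)a_0^{q-1}(\sqrt a-\sqrt{a_0})^2 .$$
With $a=a_0z^2$, this is Bernoulli's inequality $z^{2q-1}\ge1+(2q-1)(z-1)$. Apply it to each pair of eigenvalues of $A_\pm$ and $A_0$, weight by the squared inner product of the eigenvectors, and sum:
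$$\operatorname{Tr}A_\pm^q-\operatorname{Tr}A_0^q\mp q\operatorname{Tr}(A_0^{q-1}A_1)\ge(q-1)\big\|(A_\pm^{1/2}-A_0^{1/2})A_0^{(q-1)/2}\big\|_{\mathsf F}^2 .$$
Average over the two signs. The linear terms cancel. The two matrices inside the norms differ by $2HA_0^{(q-1)/2}$, so the averaged right side is at least $(q-1)\operatorname{Tr}(A_0^{q-1}H^2)$. Comparison with (5) finishes the proof. □

**Lemma 2.** *Let $J\ge8$ and $\eta=1/(12\sqrt{e\log J})$. Let $A(x)\succeq0$ have order at most $R_0$ and trace at most $R_0$ for all $x\in\{\pm1\}^J$. Then $T_\eta A=YY^\top$, where $Y=\sum_jY_j$, each $Y_j$ is homogeneous of degree $j$, and $\|Y_j\|_{L^2}\le R_012^{-j}$.*

*Proof.* Take $p=\log J$ and $\rho=1/(12\sqrt e)$. Apply Lemma 1 to the first coordinate, for every value of the other coordinates. This produces a positive semidefinite function of $J-1$ coordinates, of twice the order. Repeat for each remaining coordinate.

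The identity in Lemma 1 is linear in $\Omega$, so it commutes with noise on the other coordinates. We therefore end with one matrix $\Omega\succeq0$, with blocks indexed by subsets of $[J]$, such that
$$T_\eta A(y)=\sum_{S,S'}\rho^{|S|+|S'|}y^Sy^{S'}\Omega_{S,S'},\qquad \operatorname{Tr}\Omega^q\le\mathbb E\operatorname{Tr}A^q\le R_0^q .$$
Factor $\Omega_{S,S'}=L_SL_{S'}^\top$ and set $Y_j=\rho^j\sum_{|S|=j}y^SL_S$. The projection onto the blocks with $|S|=j$ has rank at most $R_0J^j$. Hölder's inequality for Schatten norms gives
$$\|Y_j\|_{L^2}^2=\rho^{2j}\sum_{|S|=j}\operatorname{Tr}\Omega_{S,S}\le\rho^{2j}(R_0J^j)^{1/p}R_0\le R_0^2\,144^{-j}.\qquad\square$$

### A.2 The value of a relaxation on random signs

For a distribution $\mathcal P$ on $\{\pm1\}^J$, write $\hat{\mathcal P}(S)=\mathbb E_{y\sim\mathcal P}\,y^S$.

**Lemma 3.** *Let $J$ and $\eta$ be as in Lemma 2. Let $\mathbb K$ be a subset of the unit ball of $\mathbb R^J$, of SDP size at most $R_0-1$, containing a nonempty finite set $\mathbb T$. Put $h(x)=\sup_{\theta\in\mathbb K}\langle x,\theta\rangle$. Suppose that an integer $d\le J$ satisfies*
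$$3^d\ge5R_0^2\sqrt J,\qquad \sum_{|S|\le4d}\hat{\mathcal P}(S)^2\le e^d .$$
*Then, for uniform $x\in\{\pm1\}^J$,*
$$\mathbb Eh(x)\ge\eta\,\mathbb E_{\mathcal P}\max_{\theta\in\mathbb T}\langle y,\theta\rangle-\sqrt{8d}-4 .$$

*Proof.* The function $h$ is convex and 1-Lipschitz. Hence $\mathbb P(h>\mathbb Eh+z)\le e^{-z^2/8}$ (Boucheron et al., 2013, Theorem 6.10). Put $h_0=\mathbb Eh+\sqrt{8d}$ and $f=\max(h,h_0)$. Integrating the tail gives $\|f-h_0\|_{L^2}^2\le8e^{-d}$. By Cauchy–Schwarz on the Fourier coefficients,
$$\mathbb E_{\mathcal P}(T_\eta f)^{\le2d}\le h_0+3. \tag{6}$$

Restrict the SDP description of $\mathbb K$ to the smallest face of the semidefinite cone that contains its feasible set. It is then strictly feasible. Strong duality gives positive semidefinite matrices of order at most $R_0$ with
$$f(x)-\langle x,\theta\rangle=\operatorname{Tr}\big(A(x)B(\theta)\big)\qquad(x\in\{\pm1\}^J,\ \theta\in\mathbb T). \tag{7}$$
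This is the usual slack factorization (Gouveia et al., 2013), with one extra diagonal entry for a nonnegative constant. The left side is at most $5\sqrt J$.

We rescale the factors, in the spirit of Briët et al. (2015). Compress both to the range of $\sum_xA(x)$. Choose a matrix of largest determinant in the convex hull of the $A(x)$. Make it the identity by a congruence, applying the dual congruence to $B$. First-order optimality gives $\operatorname{Tr}A(x)\le R_0$. Since $I$ is a convex combination of the $A(x)$, (7) gives $\|B(\theta)\|_{\mathsf F}\le\operatorname{Tr}B(\theta)\le5\sqrt J$.

By Lemma 2,
$$(T_\eta A)^{\le2d}=Y^{\le d}(Y^{\le d})^\top+\sum_{\max(i,j)>d}g_{ij},\qquad g_{ij}=(Y_iY_j^\top)^{\le2d}.$$
Inequality (4) gives
$$\|g_{ij}\|_{L^2}\le\|Y_i\|_{L^4}\|Y_j\|_{L^4}\le R_0^2(\sqrt3/12)^{i+j}.$$
The polynomial $\|g_{ij}\|_{\mathsf F}^2$ has degree at most $4d$, so its mean under $\mathcal P$ is at most $e^{d/2}\|g_{ij}\|_{L^4}^2$. Since $\deg g_{ij}\le i+j$, another use of (4) gives $\mathbb E_{\mathcal P}\|g_{ij}\|_{\mathsf F}\le e^{d/4}R_0^24^{-i-j}$. Therefore
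$$\sum_{\max(i,j)>d}\mathbb E_{\mathcal P}\|g_{ij}\|_{\mathsf F}\le e^{d/4}R_0^24^{-d}\le R_0^23^{-d}. \tag{8}$$

Apply $T_\eta$ to (7) and truncate at degree $2d$. For every $y$ and every $\theta\in\mathbb T$,
$$(T_\eta f)^{\le2d}(y)-\eta\langle y,\theta\rangle\ge-5\sqrt J\sum_{\max(i,j)>d}\|g_{ij}(y)\|_{\mathsf F}.$$
Choose the best $\theta$ for each $y$, average over $\mathcal P$, and use (6) and (8). □

### A.3 A hidden bi-clustering

**Lemma 4.** *There is $c_1\in(0,1)$, depending only on $t$, with the following property. If $K^{1/t}\ge C$ and $d$ is an integer with*
$$1\le d\le c_1\big(n^{t+1}/(mK^{t+4})\big)^{1/t},$$
*then some distribution $\mathcal P$ on $\{\pm1\}^{n\times m}$ satisfies*
$$\sum_{|S|\le4d}\hat{\mathcal P}(S)^2\le e^d,\qquad \mathbb E_{\mathcal P}\max_Z\frac{\langle y,Z\rangle}{\sqrt{km}}\ge c\sqrt{mK^{1/t}} .$$

*Proof.* **One block.** Put $w=c_0K^{1/t}$ and $\beta=\sqrt{w/k}$, where $c_0\le1$ is chosen below. Then $\beta\le1$, and $w\ge t$ if $C$ is large. On $\{\pm1\}^{2k}$ let $\varphi_z(x)=\prod_i(1+zx_i)$ for $z\in\mathbb C$.

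Solve the Vandermonde system
$$\sum_{j=0}^ta_j=0,\qquad \sum_{j=0}^ta_j(-j)^r=-\frac{w^r}K\quad(1\le r\le t).$$
Its solution satisfies $\sum_j|a_j|\le C_1w^t/K=C_1c_0^t$, with $C_1$ depending only on $t$. Set
$$\psi=\sum_{j=0}^ta_j\operatorname{Re}\varphi_{\sqrt{-j/k}} .$$
This function is even and has mean zero. Since $|\varphi_{\sqrt{-j/k}}|=(1+j/k)^k\le e^t$, a small $c_0$ ensures $|\psi|\le1/2$. Thus
$$\pi=\frac1{2K}\varphi_\beta+\frac1{2K}\varphi_{-\beta}+\Big(1-\frac1K+\psi\Big) \tag{9}$$
is a probability density with three nonnegative components.

Its Fourier coefficient on a set of size $r$ depends only on $r$; call it $\pi_r$. It vanishes for odd $r$, and
$$\pi_{2r}=k^{-r}\Big(\frac{w^r}K+\sum_ja_j(-j)^r\Big)\qquad(r\ge1).$$
Using $w\ge t$, we obtain
$$\pi_1=\dots=\pi_{2t+1}=0,\qquad |\pi_{2r}|\le C\beta^{2r}/K\quad(r>t). \tag{10}$$

**The matrix.** Split the rows into $K/2$ fixed groups of size $2k$, and split each group into $k$ fixed pairs. Draw signs $\xi_i$ that are opposite within each pair, and uniform and independent across pairs. For each group $a$ and column $j$, draw an independent vector from $\pi$. Multiply it entrywise by the signs of the group, and place it in the corresponding positions of $y$. This defines $\mathcal P$.

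**Fourier weight.** Let $S_{aj}$ be the part of $S$ in group $a$ and column $j$. Then
$$\hat{\mathcal P}(S)^2=\prod_{a,j}\pi_{|S_{aj}|}^2\cdot\mathbb E\prod_{(i,j)\in S}\zeta_i ,$$
where the signs $\zeta_i$ are equal within pairs, and uniform and independent across pairs. Indeed, the last factor is the indicator that $S$ has an even number of entries in every pair of rows.

Fix one group and the sizes $r_j=|S_{aj}|$, with total $r\le4d$. Every monomial in $\zeta$ has nonnegative mean. The sum of these means over all sets with the given sizes is therefore at most
$$\frac{\mathbb E(\sum_i\zeta_i)^r}{\prod_jr_j!}\le\frac{(4kr)^{r/2}}{\prod_jr_j!}\le\prod_j\frac{(16kd)^{r_j/2}}{r_j!}.$$
Put $\omega=16kd\beta^4\le16dK^{1+2/t}/n$. Since $m\ge n$, a small $c_1$ gives $\omega\le1$. The groups are independent, so (10) yields
$$\sum_{|S|\le4d}\hat{\mathcal P}(S)^2\le\Big(\sum_r\frac{\pi_r^2(16kd)^{r/2}}{r!}\Big)^{mK/2}\le\exp\Big(\frac{Cm\,\omega^{t+1}}K\Big)\le\exp\Big(\frac{C'mK^{t+4}d^{t+1}}{n^{t+1}}\Big).$$
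This is at most $e^d$ when $c_1$ is small.

**Objective value.** Use the row clusters $(a,\pm)$, formed by the rows of group $a$ with $\xi_i=\pm1$. Each has size $k$. Let $s_{aj}\in\{1,-1,0\}$ record which component of (9) was drawn. Given $\xi$ and all $s_{aj}$, placing column $j$ in cluster $(a,\pm)$ contributes $\pm k\beta s_{aj}$ to the mean of $\langle y,Z\rangle$.

Say that column $j$ *prefers* $(a,s_{aj})$ if $a$ is the first group with $s_{aj}\ne0$. Each cluster is preferred with probability between $1/(4K)$ and $1/(2K)$. Hence the number $L$ of columns with a preference has mean at least $m/4$. By Chebyshev's inequality and a union bound, some cluster is preferred by more than $\ell$ columns with probability at most $2K^2/m\le1/16$.

If no cluster overflows, honor all preferences and fill the remaining places in a fixed order. The remaining columns have all $s_{aj}=0$, so the conditional mean is $k\beta L$. Otherwise use a fixed column partition, whose conditional mean is at least $-k\beta m\ge k\beta(L-2m)$. Thus
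$$\mathbb E_{\mathcal P}\max_Z\langle y,Z\rangle\ge k\beta\Big(\frac m4-\frac m8\Big)=\frac{\sqrt{km}\sqrt{wm}}8 .\qquad\square$$

### A.4 Completion of the proof

Intersect $\mathbb W$ with $\{W:W(\mathbf 1\mathbf 1^\top)=\mathbf 1\mathbf 1^\top\}$, or $\mathbb B$ with $\{Y:\langle\mathbf 1\mathbf 1^\top,Y\rangle=km\}$. This keeps every bi-clustering and increases neither the size nor the value. The gap between the value and the discrete maximum is now unchanged when a constant is added to $X$. We may therefore assume $\mu=0$.

Let $J=nm$, identify matrices with vectors in $\mathbb R^J$, and let $\mathbb T$ be the set of all $Z/\sqrt{km}$. For the two objectives define, respectively,
$$\mathbb K=\{\theta:\|\theta\|\le1,\ \theta\theta^\top\preceq W\text{ for some }W\in\mathbb W\},\qquad \mathbb K=\{\theta:\|\theta\|\le1,\ \sqrt{km}\,\theta\in\mathbb B\}.$$
Both sets contain $\mathbb T$, because $\|Z\|_{\mathsf F}^2=km$ and $UZV=Z$. By Schur complements, their SDP size is at most $R+2J+2$.

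Take the largest $d$ allowed in Lemma 4. Then $d\le n$. Condition (3), with $c$ small, gives $3^d\ge5(R+2J+3)^2\sqrt J$. Lemmas 3 and 4 show that $\mathbb Eh(x)\ge c\sqrt\Theta-C\sqrt m$ for uniform signs $x$.

The signs of $N$ are independent of its absolute values. Jensen's inequality therefore gives $\mathbb Eh(N)\ge\sqrt{2/\pi}\,\mathbb Eh(x)$. Also, $\|UNV\|_{\mathsf F}$ is 1-Lipschitz in $N$ with mean at most $K$, and there are at most $K^{n+m}$ bi-clusterings. By Gaussian concentration, with probability at least $1-2e^{-m/2}$,
$$h(N)\ge c_2\sqrt\Theta-C\sqrt m,\qquad \max_{U,V}\|UNV\|_{\mathsf F}\le C\sqrt{m\log m}.$$
The hypotheses make $\sqrt{m\log m}$ and $\|M\|_{\mathsf F}$ as small a multiple of $\sqrt\Theta$ as we wish. Hence
$$h(X)\ge\tfrac12c_2\sqrt\Theta,\qquad\max_{U,V}\|UXV\|_{\mathsf F}\le\tfrac14c_2\sqrt\Theta .$$
The theorem follows from $\operatorname{val}_F\ge h(X)^2$, $\operatorname{val}_G\ge\sqrt{km}\,h(X)$ and $G\le\sqrt{km}\,\|UXV\|_{\mathsf F}$. □

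## B Proof of Theorem 2

In this appendix and the next, "with high probability" means with probability at least $1-C/m$. Put $Q_r=I-U^\star$ and $Q_c=I-V^\star$. Write $j\not\sim j'$ for indices in different true clusters, and define
$$\delta_U=\sum_{i\not\sim i'}U_{ii'},\qquad\delta_V=\sum_{j\not\sim j'}V_{jj'} .$$
For $V\in\mathbb S_V$,
$$\operatorname{Tr}(Q_cVQ_c)=K-(m-\delta_V)/\ell=\delta_V/\ell. \tag{11}$$
If $\delta_V=0$, then $VQ_c=0$ by semidefiniteness. Moreover $VV^\star=V^\star$, because $V$ is then block diagonal and stochastic. Thus $\delta_V=0$ forces $V=V^\star$. The same statements hold for $U$.

For polynomials, write $f\preccurlyeq g$ if $g-f$ is a sum of squares modulo the equations of Section 2.3, with all degrees bounded in terms of $t$ or $s$. Such inequalities can be added, and multiplied by polynomials that are $\succcurlyeq0$. Pseudo-expectations of sufficiently large constant degree respect them.

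Modulo the equations, $U^2=U$ and $V^2=V$. Every variable $z$ satisfies $0\preccurlyeq z\preccurlyeq1$. It follows that $\tilde{\mathbb E}U\in\mathbb S_U$ and $\tilde{\mathbb E}V\in\mathbb S_V$.

**Lemma 5.** *Let $\Pi$ be a fixed orthogonal projection of rank $r$ with $\Pi M=M$. Put $\bar X=\Pi XV^\star$ and $\Gamma=\Pi NQ_c$, with columns $\bar X_j$ and $\Gamma_j$. Let $D_{jj'}=\|\bar X_j-\bar X_{j'}\|$. For symmetric $V$ with $V\mathbf 1=\mathbf 1$,*
$$\operatorname{Tr}\big(X^\top\Pi X(V^\star-V)\big)=\Phi_V-2\langle\Gamma,\bar XV\rangle-\operatorname{Tr}(\Gamma V\Gamma^\top), \tag{12}$$
*where*
$$\Phi_V:=\operatorname{Tr}\big(\bar X(I-V)\bar X^\top\big)=\frac12\sum_{j\not\sim j'}V_{jj'}D_{jj'}^2,\qquad \langle\Gamma,\bar XV\rangle=\sum_{j\not\sim j'}V_{jj'}\langle\Gamma_j,\bar X_{j'}-\bar X_j\rangle .$$
*If $\Delta_c^2\ge C\log m$, then with high probability, for all $j\not\sim j'$,*
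$$D_{jj'}^2\ge\frac{\Delta_c^2}2+\frac2\ell\big(r-C'\sqrt{r\log m}\big)_+,\qquad |\langle\Gamma_j,\bar X_{j'}-\bar X_j\rangle|\le C'\sqrt{\log m}\,D_{jj'} . \tag{13}$$
*On this event, if also $V\ge0$,*
$$\Phi_V\ge\Delta_c^2\delta_V/4,\qquad \langle\Gamma,\bar XV\rangle\le\Phi_V/16. \tag{14}$$
*The inequalities (14) also hold in the sense of $\preccurlyeq$. The transposed statements hold for rows.*

*Proof.* The identities follow from $\Pi X=\bar X+\Gamma$, $\Gamma V^\star=0$ and $\langle\Gamma,\bar X\rangle=0$.

For $j\not\sim j'$, write $\bar X_j-\bar X_{j'}=z+\sqrt{2/\ell}\,g$. Here $z$ is deterministic, $\|z\|\ge\Delta_c$, and $g$ is standard Gaussian on the range of $\Pi$. Gaussian and chi-square tails give $|\langle z,g\rangle|\le C'\|z\|\sqrt{\log m}$ and $\|g\|^2\ge r-C'\sqrt{r\log m}$ for all pairs. This proves the first bound in (13).

The matrix $\Gamma$ is independent of $\bar X$, and each $\Gamma_j$ is Gaussian with covariance at most $I$. This proves the second bound. Finally, (14) is a combination of these scalar bounds with the nonnegative weights $V_{jj'}$. □

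**Lemma 6.** *Let $Y$ be an $r\times m$ standard Gaussian matrix, and let $s\ge1$ be an integer with $r^s\le m$. With high probability,*
$$\operatorname{Tr}(YQ_cVQ_cY^\top)\preccurlyeq CK^{1/s}\log^2m\cdot\delta_V .$$

*Proof.* **Moments.** Let $H(g)$ be the vector of orthonormal Hermite polynomials of degree at most $s$ in $g\in\mathbb R^r$. Its dimension is at most $2^sm$. With high probability all entries of $Y$ are at most $C\sqrt{\log m}$ in absolute value. Then $\|H(Y_j)\|^2\le B:=Cm\log^sm$ for every column $Y_j$.

Truncate each $H(Y_j)H(Y_j)^\top$ to the event $\|H(Y_j)\|^2\le B$. The means of the truncated matrices sum to at most $mI$. By the matrix Chernoff bound (Tropp, 2012), the norm of their sum exceeds $z\ge em$ with probability at most $2^sm(em/z)^{z/B}$. Hence, with high probability,
$$\sum_jH(Y_j)H(Y_j)^\top\preceq Cm\log^{s+1}m\cdot I .$$
Expand $\langle g,y\rangle^s=\langle a(y),H(g)\rangle$. The vector $a(y)$ is polynomial in $y$, and $\|a(y)\|^2=(2s-1)!!\,\|y\|^{2s}$. So, with $L=C\log^{s+1}m$,
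$$Lm\|y\|^{2s}-\sum_j\langle Y_j,y\rangle^{2s}\quad\text{is a sum of squares in }y. \tag{15}$$

**One cluster.** Fix $v=v_a$, and put $\bar v=V^\star v$ and $z=Q_cv$. Then $z=z^+-z^-$, where $z_j^+=v_j(1-\bar v_j)$ and $z_j^-=(1-v_j)\bar v_j$. Modulo the equations,
$$z_j^\pm\succcurlyeq0,\qquad z_j^++z_j^-\preccurlyeq1,\qquad\sum_j(z_j^++z_j^-)=2\|z\|^2\preccurlyeq2\ell .$$
Let $y=Yz/\ell$ and $x=\|y\|^2$, so that $\ell x=\sum_jz_j\langle Y_j,y\rangle$.

The binary forms $\theta^{2s}+g^{2s}\mp\theta^{2s-1}g$ are nonnegative, hence sums of squares. Substitute $g=\langle Y_j,y\rangle$, multiply by $z_j^\pm$, and sum over $j$ and both signs. By (15), for every polynomial $\theta$ of bounded degree,
$$\theta^{2s-1}\ell x\preccurlyeq2\|z\|^2\theta^{2s}+Lmx^s. \tag{16}$$

First take $\theta=x/4$. This gives $x^{2s}\preccurlyeq\tau^sx^s$, where $\tau=16(LK)^{1/s}$. The univariate polynomial $2+\zeta^{2s}-\zeta^s-\zeta$ is nonnegative, hence a sum of squares. Substituting $\zeta=x/\tau$ shows that $x\preccurlyeq2\tau$. Consequently $x^s\preccurlyeq(2\tau)^{s-1}x$.

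Now take $\theta=2\tau$ in (16). We obtain $\ell x\preccurlyeq4\tau\|z\|^2+\ell x/2$, that is,
$$\|YQ_cv_a\|^2/\ell\preccurlyeq8\tau\|Q_cv_a\|^2 .$$
Sum over $a$, and use $\sum_a\|Q_cv_a\|^2=\delta_V$ and $\tau\le CK^{1/s}\log^2m$. □

*Proof of Theorem 2.* **The objective $F$.** Decompose
$$X=\bar X+\Gamma_r+\Gamma_c,\qquad\bar X=U^\star XV^\star,\quad\Gamma_r=Q_rNV^\star,\quad\Gamma_c=NQ_c .$$
With high probability, $\|NV^\star\|_2^2\le C(n+\log m)$. This bound and Lemma 6 with $(r,s)=(n,t)$ give
$$\|U\Gamma_r\|_{\mathsf F}^2\preccurlyeq\frac{\|NV^\star\|_2^2}k\,\delta_U\preccurlyeq C(K+\log m)\delta_U,\qquad \|\Gamma_cV\|_{\mathsf F}^2\preccurlyeq CK^{1/t}\log^2m\cdot\delta_V. \tag{17}$$

Apply Lemma 5 to the columns with $\Pi=U^\star$, and to the rows with $\Pi=V^\star$. Modulo the equations, $\Phi_U=\|(I-U)\bar X\|_{\mathsf F}^2$ and $\Phi_V=\|\bar X(I-V)\|_{\mathsf F}^2$. Put $\Phi=\|\bar X\|_{\mathsf F}^2-\|U\bar XV\|_{\mathsf F}^2$. Then $\Phi-\Phi_U=\|U\bar X(I-V)\|_{\mathsf F}^2$, and similarly for $\Phi_V$. Hence $\Phi\succcurlyeq(\Phi_U+\Phi_V)/2$.

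Writing $F^\star$ for the true value, we have
$$F^\star-F=\Phi-2\langle\Gamma_r+\Gamma_c,U\bar XV\rangle-\|U(\Gamma_r+\Gamma_c)V\|_{\mathsf F}^2 .$$
By (14) and $U^\star\bar X=\bar X$,
$$\langle\Gamma_c,U\bar XV\rangle=\langle\Gamma_c,\bar XV\rangle-\langle\Gamma_cV,(I-U)\bar X\rangle\preccurlyeq\frac{\Phi_U+\Phi_V}{16}+4\|\Gamma_cV\|_{\mathsf F}^2 .$$
The transposed bound holds for $\Gamma_r$. Also,
$$\|U(\Gamma_r+\Gamma_c)V\|_{\mathsf F}^2\preccurlyeq2\|U\Gamma_r\|_{\mathsf F}^2+2\|\Gamma_cV\|_{\mathsf F}^2 .$$
Combining these bounds with (14), (17) and the separation hypotheses,
$$F^\star-F\succcurlyeq\frac{\Phi_U+\Phi_V}4-10\|U\Gamma_r\|_{\mathsf F}^2-10\|\Gamma_cV\|_{\mathsf F}^2\succcurlyeq\delta_U+\delta_V .$$
Thus the relaxation has value $F^\star$. At an optimum $\tilde{\mathbb E}\delta_U=\tilde{\mathbb E}\delta_V=0$, which gives $\tilde{\mathbb E}U=U^\star$ and $\tilde{\mathbb E}V=V^\star$.

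**The objective $G$.** Put $\delta=\langle Z^\star,Z^\star-Z\rangle$, $p_{ab}=u_a^\top u_b^\star/k$ and $q_{ab}=v_a^\top v_b^\star/\ell$. Expansion gives
$$\delta-\frac{\ell\delta_U+k\delta_V}2=\frac{k\ell}2\sum_{a,b}(p_{ab}-q_{ab})^2\succcurlyeq0,\qquad\langle M,Z^\star-Z\rangle=\lambda\delta .$$

The entries of $N_0=N-Q_rNQ_c$ have variance at most $2/k$. Since $2\lambda^2k=\Delta_c^2\ge C\log m$, they are all at most $\lambda/4$ in absolute value with high probability. Since $0\preccurlyeq Z_{ij}\preccurlyeq1$ and the entries of $Z$ sum to $km$, we get $\langle N_0,Z-Z^\star\rangle\preccurlyeq\lambda\delta/2$.

The remaining noise satisfies
$$\langle Q_rNQ_c,Z-Z^\star\rangle=\sum_a(Q_ru_a)^\top\Gamma_cv_a\preccurlyeq\frac{\lambda\ell}8\delta_U+\frac2\lambda\|\Gamma_cV\|_{\mathsf F}^2 .$$
By (17) and the hypothesis on $\Delta_c$, the last term is $\preccurlyeq\lambda k\delta_V/8$. Hence $G^\star-G\succcurlyeq\lambda(\ell\delta_U+k\delta_V)/8$, and we conclude as before. □

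## C Proof of Theorem 3

We show that $U^\star$ is the unique solution of the row step for both $V=I$ and $V=V^\star$. We also show that $V^\star$ is the unique result of the column step for $U=U^\star$. These three events are defined without reference to the iterates. On their intersection the theorem follows by induction on $p$.

**The row step with $V=I$.** Use the row version of Lemma 5 with $\Pi=I_m$. Put $\varepsilon=\frac12\sqrt{n/m}$ and $\Lambda=(K+\log m)\sqrt{m/n}$. For $i\not\sim i'$, the coefficient of $U_{ii'}$ in the first two terms on the right of (12) is at least
$$\frac12D_{ii'}^2-C\sqrt{\log m}\,D_{ii'}\ge\frac{1-\varepsilon}2D_{ii'}^2-\frac{C\log m}\varepsilon\ge\frac{\Delta_r^2}8+\frac mk-C\Lambda .$$
Here we used (13) with $r=m$, together with $K^2\le n$.

With high probability, $\|N\|_2\le\sqrt m+\sqrt n+C\sqrt{\log m}$. By the row version of (11), the trace subtracted in (12) is at most
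$$\|N\|_2^2\,\delta_U/k\le(m/k+C\Lambda)\delta_U .$$
The terms $m/k$ cancel. The objective at $U^\star$ therefore exceeds that at $U\in\mathbb S_U$ by at least $(\Delta_r^2/8-C\Lambda)\delta_U$. This is positive unless $U=U^\star$.

**The row step with $V=V^\star$.** Take $\Pi=V^\star$. By (11), (12) and (14), the corresponding difference is at least
$$\Big(\frac{\Delta_r^2}5-\frac{\|NV^\star\|_2^2}k\Big)\delta_U\ge\Big(\frac{\Delta_r^2}5-C(K+\log m)\Big)\delta_U .$$
Again this is positive unless $U=U^\star$.

**Column step (a).** Take $\Pi=U^\star$. For $V\in\mathbb S_V$, (12) and (14) give
$$\operatorname{Tr}\big(X^\top U^\star X(V^\star-V)\big)\ge\frac{\Delta_c^2}5\delta_V-\langle Q_cVQ_c,N^\top U^\star N\rangle. \tag{18}$$
We have $N^\top U^\star N=Y^\top Y$ for a $K\times m$ standard Gaussian matrix $Y$. By Bernstein's inequality, with high probability every entry of $Y^\top Y-KI$ is at most $C(\sqrt{K\log m}+\log m)$ in absolute value.

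Next we bound the sum of the absolute entries of $Q_cVQ_c$. Each diagonal block is positive semidefinite of order $\ell$, so its absolute entries sum to at most $\ell$ times its trace. By (11), these blocks contribute at most $\delta_V$. The matrix $Q_c$ is block diagonal with absolute row and column sums at most $2$, so the other blocks contribute at most $4\delta_V$.

The term $KI$ contributes $K\delta_V/\ell\le\delta_V$ to the inner product in (18). That inner product is therefore at most $C(\sqrt{K\log m}+\log m)\delta_V$. The right side of (18) is positive unless $V=V^\star$.

**Column step (b).** The feasible set lies in $\mathbb S_V$ and contains $V^\star$, so (18) applies. Lemma 6 with $r=K$ bounds its inner product by $CK^{1/s}\log^2m\cdot\delta_V$. Again $V^\star$ is the unique maximizer.

**Column step (c).** For column $j$, the sum $(u_a^\star)^\top X_j$ has mean $\mu k+\lambda k$ for the true cluster $a$, and mean $\mu k$ for every other cluster. With high probability, all these sums are within $C\sqrt{k\log m}<\lambda k/2$ of their means. Every column then strictly prefers its true cluster. The true assignment is feasible, so it is the unique solution of the linear program. □
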